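# A NECESSARY AND SUFFICIENT ACCURACY CRITERION FOR THE CONTRACTION PROXIMAL POINT ALGORITHM WITH TWO MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contraction proximal point algorithm for two maximal monotone operators with a common zero, when the resolvents are computed with relative tolerances less than one. Under the usual conditions on the weights, and for step sizes bounded away from zero, we give an explicit accuracy criterion that ensures strong convergence. It admits squared tolerances of the same order as the anchoring weights, and even some tolerances that do not tend to zero. In an infinite-dimensional Hilbert space, and without over-relaxation, the criterion is also necessary for convergence to hold for all operators and all such step sizes. Indeed, when it fails, every bounded linear monotone operator with non-closed range has unbounded orbits for suitable step sizes and errors.

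2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 65J15.

*Key words and phrases.* Maximal monotone operator, contraction proximal point algorithm, alternating resolvents, relative error, strong convergence.

## 1. Introduction

Projecting in turn onto two intersecting closed convex subsets of a real Hilbert space $H$ is a classical way to find a point in both. von Neumann obtained norm convergence for subspaces, Bregman [4] obtained weak convergence in general, and Hundal [11] showed that norm convergence can fail. Projections are resolvents of normal cone operators, so this is a special case of the problem

$$\text{find } x^*\in S:=A^{-1}(0)\cap B^{-1}(0), \tag{1.1}$$

where $A$ and $B$ are maximal monotone. We assume throughout that $S\neq\emptyset$, and write $J_r^A=(I+rA)^{-1}$.

For one operator the basic method is the proximal point algorithm [15], which may also fail to converge in norm [8]. Halpern's device [9] of averaging with a fixed anchor $u$ restores norm convergence [12, 22], and leads to the contraction proximal point algorithm (CPPA); see [19]. Boikanyo and Moroşanu [3] carried the CPPA over to (1.1). Wang and Xu [21] studied it in the form

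$$x_{2n+1}=\alpha_nu+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}(x_{2n}+e_n),\quad n\ge0, \tag{1.2}$$

$$x_{2n}=\lambda_nu+\rho_nx_{2n-1}+\sigma_nJ^B_{\mu_n}(x_{2n-1}+e_n'),\quad n\ge1, \tag{1.3}$$

where each line is a convex combination with positive weights and the errors are relative:

$$\|e_n\|\le\eta_n\|J^A_{\beta_n}(x_{2n}+e_n)-x_{2n}\|,\qquad \|e'_n\|\le\eta'_n\|J^B_{\mu_n}(x_{2n-1}+e'_n)-x_{2n-1}\|. \tag{1.4}$$

They assumed that $\beta_n,\mu_n$ are bounded away from zero and that

$$\inf_n\gamma_n>0,\quad \inf_n\sigma_n>0,\quad \alpha_n+\lambda_n\to0,\quad \sum_n(\alpha_n+\lambda_n)=\infty. \tag{1.5}$$

Their Theorems 3.2 and 3.3 give $x_n\to P_Su$ under either of the criteria

$$\sum_n\big(\eta_n^2+(\eta_n')^2\big)<\infty, \tag{I}$$

$$\eta_n^2/\alpha_n\to0\quad\text{and}\quad(\eta'_n)^2/\lambda_n\to0. \tag{II}$$

Square summability goes back to Han and He [10]. For the CPPA with one operator, criteria of these types are treated by Tian and Wang [18], Wang, Wang and Xu [20], Boikanyo [2], and, with over-relaxation, Cui and Ceng [6]. To our knowledge they are the weakest relative criteria known for the CPPA. A constant tolerance is possible if a correction step is added [5, 17], but not in general otherwise [7, 17]. The recent papers [13, 23] allow nonsummable errors, which they measure in absolute terms.

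In this paper we find exactly which tolerances are admissible. It is convenient to use a single index. Let $A_k=A$ for even $k$ and $A_k=B$ for odd $k$, and consider

$$y_k=J^{A_k}_{r_k}(x_k+w_k),\qquad \|w_k\|\le\nu_k\|x_k-y_k\|, \tag{1.6}$$

$$x_{k+1}=a_ku+(1-a_k)\big(x_k-g_k(x_k-y_k)\big),\qquad k\ge0. \tag{1.7}$$

Here and below $a_k\in(0,1)$, $g_k\in(0,2)$, $r_k>0$ and $\nu_k\in[0,1)$. The scheme (1.2)–(1.4) is the case

$$(a_k,g_k,r_k,w_k,\nu_k)=\begin{cases}\big(\alpha_n,\ \gamma_n/(1-\alpha_n),\ \beta_n,\ e_n,\ \eta_n\big),&k=2n,\\ \big(\lambda_n,\ \sigma_n/(1-\lambda_n),\ \mu_n,\ e'_n,\ \eta'_n\big),&k=2n-1.\end{cases}$$

It has $g_k<1$; a step with $g_k>1$ is *over-relaxed*. We use the conditions

- (C1) $\sum_k a_k=\infty$;
- (C2) $\dfrac{a_{k-1}+a_k}{g_k(2-g_k)}\to0$;
- (C3) $\inf_k r_k>0$.

Both (C1) and (C2) follow from (1.5), and (C2) implies $a_k\to0$. Put

$$q(g,\nu)=\frac12\Big(\sqrt{(2-g)^2+g^2\tau^2}+g\sqrt{1+\tau^2}\Big),\qquad \tau=\frac{\nu}{\sqrt{1-\nu^2}}, \tag{1.8}$$

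and $q_k=q(g_k,\nu_k)$. For example, $q(1,\nu)=(1-\nu^2)^{-1/2}$. Our criterion is that there exist $\theta\in(0,1)$ and $C\ge0$ with

$$\sum_{k=m}^n\log q_k\le\theta\sum_{k=m}^na_k+C\qquad\text{for all } n\ge m\ge0. \tag{III}$$

Under (C1)–(C3), criterion (III) implies $x_k\to P_Su$ (Theorem 3.2). If $g_k\le1$ and $\dim H=\infty$, it is also necessary for this conclusion to hold for all operators, step sizes and errors (Theorem 4.3).

For (1.2)–(1.5) with $\eta_n,\eta_n'\to0$, the criterion says that for some $\theta'<2$ and $C'\ge0$,

$$\sum_{n=m}^{l}\left(\frac{\gamma_n\eta_n^2}{\gamma_n+2\delta_n}+\frac{\sigma_n(\eta_n')^2}{\sigma_n+2\rho_n}\right)\le\theta'\sum_{n=m}^l(\alpha_n+\lambda_n)+C'\qquad\text{for all } l\ge m\ge1. \tag{1.9}$$

Both (I) and (II) imply (1.9). So does the condition

$$\limsup_{n\to\infty}\frac{\eta_n^2+(\eta_n')^2}{\alpha_n+\lambda_n}<2.$$

The necessity proof chooses the step sizes. For parameters of power type we show that the threshold remains sharp with constant step sizes, and also under over-relaxation (Proposition 4.4). We do not prove necessity of (III) for arbitrary over-relaxed sequences, for arbitrary prescribed step sizes, or in finite dimensions.

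## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The following facts can be found in [1]. Let $A$ be maximal monotone. Then $J_r^A$ is a nonexpansive map of $H$ into itself, and $y=J_r^Ax$ if and only if $(x-y)/r\in Ay$. If $\xi_k\in Ay_k$, $y_k\rightharpoonup y$ and $\xi_k\to0$, then $0\in Ay$. The set $S$ is closed and convex, and $z=P_Su$ satisfies

$$\langle u-z,x-z\rangle\le0,\qquad x\in S. \tag{2.1}$$

We also use the inequality

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{2.2}$$

An *interval* is a finite set $\Lambda$ of consecutive nonnegative integers. For a sequence $(b_k)$ we put $b(\Lambda)=\sum_{k\in\Lambda}b_k$.

**Lemma 2.1.** *Let $g\in(0,2)$, $\nu\in[0,1)$, $h=1-g$, and let $q,\tau$ be as in (1.8). Then*

(i) *$q\ge1$ and $(q^2-1)(q^2-h^2)=g^2\tau^2q^2=\nu^2(q^2-h)^2$;*

(ii) *$\log q=(1+o(1))\dfrac{g\nu^2}{2(2-g)}$ as $\nu\to0$, uniformly in $g\in(0,\bar g]$ for each $\bar g<2$.*

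*Proof.* Write $q=(X+Y)/2$, where $X=\sqrt{(2-g)^2+g^2\tau^2}\ge2-g$ and $Y=g\sqrt{1+\tau^2}\ge g$. Then $q\ge1$. Since $X^2-Y^2=4h$, we have $h/q=(X-Y)/2$, and so $q-h/q=Y$. Hence

$$(q^2-h)^2=g^2(1+\tau^2)q^2,\qquad (q^2-1)(q^2-h^2)=(q^2-h)^2-g^2q^2=g^2\tau^2q^2.$$

As $\nu^2=\tau^2/(1+\tau^2)$, (i) follows. For (ii), write

$$2(q-1)=(2-g)\Big(\sqrt{1+g^2\tau^2/(2-g)^2}-1\Big)+g\Big(\sqrt{1+\tau^2}-1\Big),$$

and use $\sqrt{1+t}-1\sim t/2$ together with $g^2/(2-g)+g=2g/(2-g)$. □

The next lemma replaces the usual lemma of Xu [22]. It allows individual factors $\kappa_k$ to exceed one.

**Lemma 2.2.** *Assume (C1). Let $c>0$, $C_1\ge1$ and $\kappa_k>0$ satisfy $\prod_{k\in\Lambda}\kappa_k\le C_1e^{-c\,a(\Lambda)}$ for every interval $\Lambda$. Let $s_k,b_k\ge0$ satisfy $s_{k+1}\le\kappa_ks_k+b_k$. If $b(\Lambda)\le K(1+a(\Lambda))$ for every interval $\Lambda\subset[n_0,\infty)$, then*

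$$\limsup_{n\to\infty}s_n\le\frac{3C_1K}{1-e^{-c}}.$$

*Proof.* Put $t_{k,n}=\sum_{k<j<n}a_j$. For $n>n_0$, iteration gives

$$s_n\le C_1e^{-c\,t_{n_0-1,n}}s_{n_0}+C_1\sum_{k=n_0}^{n-1}b_ke^{-c\,t_{k,n}}.$$

The first term tends to zero. For each integer $i\ge0$, the indices $k\in[n_0,n)$ with $i\le t_{k,n}<i+1$ form a possibly empty interval $\Lambda_i$ with $a(\Lambda_i)\le2$. Thus $b(\Lambda_i)\le3K$, and the second term is at most $3C_1K\sum_{i\ge0}e^{-ci}$. □

In the other direction we need a scalar form of Perron's principle [14] that bounded response to forcing implies exponential stability.

**Lemma 2.3.** *Let $a_k\to0$ and $c\in(0,1]$. Suppose that a bounded sequence $(p_k)_{k\ge m}$ satisfies*

$$p_k\ge c^2,\qquad p_{k+1}\ge(1-a_k)^2q_k^2\,p_k+ca_k.$$

*Then (III) holds.*

*Proof.* Let $\Gamma\ge1$ be an upper bound for $(p_k)$, and put $\varepsilon=c/\Gamma$. Then

$$(1-a_k)^2q_k^2\,p_k\le p_{k+1}-ca_k\le(1-\varepsilon a_k)p_{k+1}.$$

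For large $k$ we have $-\log(1-a_k)\le(1+\varepsilon/4)a_k$, and hence

$$\log q_k\le\tfrac12(\log p_{k+1}-\log p_k)+(1-\varepsilon/4)a_k.$$

On summation the first term telescopes to at most $\frac12\log(\Gamma/c^2)$. The finitely many remaining indices are absorbed in $C$. So (III) holds with $\theta=1-\varepsilon/4$. □

## 3. The algorithm and its strong convergence

We start from an estimate for one step. It sharpens the estimate of [10, 18] that is used in [21, Lemma 3.1].

**Lemma 3.1.** *Let $A$ be maximal monotone and $0\in Az$. Let $y=J_r^A(x+w)$, $d=x-y$ and $\|w\|\le\nu\|d\|$, where $\nu<1$. For $g\in(0,2)$ put*

$$v=x-gd,\qquad q=q(g,\nu),\qquad \Delta=q^2\|x-z\|^2-\|v-z\|^2.$$

*Then $\Delta\ge0$. Moreover, if $\|x-z\|\le R$ and $\|d\|\ge\delta>0$, then*

$$g(2-g)\le2\delta^{-2}\Delta+2(1+R/\delta)^2(q^2-1). \tag{3.1}$$

*Proof.* Since $(d+w)/r\in Ay$, monotonicity gives $\langle d+w,y-z\rangle\ge0$. Hence $\langle d,y-z\rangle\ge-\nu\|d\|\|y-z\|$. With $h=1-g$ we have $x=y+d$, $v=y+hd$ and $q^2-h>0$. By Lemma 2.1(i),

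$$\begin{aligned}\Delta&=(q^2-1)\|y-z\|^2+2(q^2-h)\langle d,y-z\rangle+(q^2-h^2)\|d\|^2\\&\ge\Big(\sqrt{q^2-h^2}\,\|d\|-\sqrt{q^2-1}\,\|y-z\|\Big)^2\ge0.\end{aligned}$$

It follows that

$$(q^2-h^2)\|d\|^2\le2\Delta+2(q^2-1)\|y-z\|^2.$$

Now $q^2-h^2\ge g(2-g)$, and under the additional assumptions $\|y-z\|\le(1+R/\delta)\|d\|$. Dividing by $\|d\|^2$ gives (3.1). □

**Theorem 3.2.** *Let $A$ and $B$ be maximal monotone with $S\ne\emptyset$, let $u,x_0\in H$, and let $(x_k)$ satisfy (1.6)–(1.7). If (C1)–(C3) and (III) hold, then $(x_k)$ converges strongly to $P_Su$.*

*Proof.* Let $z=P_Su$, and put

$$d_k=x_k-y_k,\quad v_k=x_k-g_kd_k,\quad s_k=\|x_k-z\|^2,\quad \Delta_k=q_k^2s_k-\|v_k-z\|^2.$$

Let $\kappa_k=(1-a_k)q_k$. By (III), for every interval $\Lambda$,

$$\prod_{k\in\Lambda}\kappa_k\le e^Ce^{-(1-\theta)a(\Lambda)}. \tag{3.2}$$

Also $q_k\le Q:=e^{C+1}$, so that $q_k^2-1\le2Q^2\log q_k$.

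*Step 1: the iterates are bounded.* Lemma 3.1 gives $\|v_k-z\|\le q_k\|x_k-z\|$, whence

$$\|x_{k+1}-z\|\le\kappa_k\|x_k-z\|+a_k\|u-z\|.$$

By (3.2) and Lemma 2.2, $(x_k)$ is bounded, and so is $(v_k)$. Fix $R>0$ that bounds $\|u-z\|$ and all $\|x_k-z\|$.

*Step 2: large residuals are rare.* For $\delta>0$ let $F_\delta=\{k:\|d_k\|\ge\delta\}$. We claim that there is $K_\delta$ such that, for every interval $\Lambda$,

$$\sum_{k\in\Lambda\cap F_\delta}g_k(2-g_k)\le K_\delta(1+a(\Lambda)). \tag{3.3}$$

By convexity, $s_{k+1}\le a_kR^2+\|v_k-z\|^2$. Therefore

$$0\le\Delta_k\le s_k-s_{k+1}+R^2(a_k+q_k^2-1).$$

By (III), $\sum_{k\in\Lambda}(q_k^2-1)\le2Q^2(a(\Lambda)+C)$. Thus the sums of $q_k^2-1$ and of $\Delta_k$ over $\Lambda$ are both at most a fixed multiple of $1+a(\Lambda)$. Summing (3.1) over $\Lambda\cap F_\delta$ proves (3.3).

*Step 3: two consecutive small residuals.* We claim that for each $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that

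$$\langle u-z,x_{k+1}-z\rangle\le\varepsilon\qquad\text{whenever } k\ge n_0 \text{ and } k,k+1\notin F_\delta. \tag{3.4}$$

Otherwise there is a subsequence of indices $k$ along which $d_k\to0$, $d_{k+1}\to0$ and $\langle u-z,x_{k+1}-z\rangle>\varepsilon$. We may assume that these indices have the same parity and that $x_{k+1}\rightharpoonup\bar x$ along them. Since

$$x_{k+1}-y_k=a_k(u-v_k)+(1-g_k)d_k,\qquad x_{k+1}-y_{k+1}=d_{k+1},$$

both $y_k$ and $y_{k+1}$ converge weakly to $\bar x$ along the subsequence. For every $j$, the vector $(d_j+w_j)/r_j$ belongs to $A_jy_j$ and has norm at most $2\|d_j\|/\inf_i r_i$. Taking $j=k$ and $j=k+1$, we find that $\bar x$ is a zero of both operators. But $\langle u-z,\bar x-z\rangle\ge\varepsilon$, contrary to (2.1).

*Step 4: conclusion.* By (2.2) and Lemma 3.1,

$$s_{k+1}\le\kappa_k^2s_k+b_k,\qquad b_k:=2a_k\max\{0,\langle u-z,x_{k+1}-z\rangle\}.$$

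Fix $\varepsilon>0$, and take $\delta$ and $n_0$ from Step 3. By (C2) there is $n_1>n_0$ such that

$$4R^2K_\delta\,(a_{k-1}+a_k)\le\varepsilon\,g_k(2-g_k),\qquad k\ge n_1.$$

Let $\Lambda=\{m,\dots,n\}$ with $m\ge n_1$, and let $\Lambda'=\Lambda\cup\{n+1\}$. By (3.4) and (3.3),

$$\begin{aligned}b(\Lambda)&\le2\varepsilon\,a(\Lambda)+2R^2\sum_{k\in\Lambda'\cap F_\delta}(a_{k-1}+a_k)\\&\le2\varepsilon\,a(\Lambda)+\frac\varepsilon2\big(1+a(\Lambda')\big)\le3\varepsilon(1+a(\Lambda)).\end{aligned}$$

Lemma 2.2, applied with the square of (3.2), now gives

$$\limsup_{k\to\infty}s_k\le\frac{9e^{2C}\varepsilon}{1-e^{-2(1-\theta)}}.$$

Since $\varepsilon$ is arbitrary, $s_k\to0$. □

**Corollary 3.3.** *Let $(x_n)$ satisfy (1.2)–(1.5), with $\beta_n,\mu_n$ bounded away from zero and with $\eta_n,\eta_n'\in[0,1)$ tending to zero. Then (III) is equivalent to (1.9). In particular, (1.9) implies $x_n\to P_Su$.*

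*Proof.* We have

$$\frac{g_{2n}}{2-g_{2n}}=\frac{\gamma_n}{\gamma_n+2\delta_n},\qquad \frac{g_{2n-1}}{2-g_{2n-1}}=\frac{\sigma_n}{\sigma_n+2\rho_n}.$$

Apply Lemma 2.1(ii). The factor $1+o(1)$ is absorbed by slightly enlarging $\theta$ or $\theta'$ and changing the additive constant. An arbitrary interval differs from one of the form $\{2m-1,\dots,2l\}$, or from the empty set, by at most two indices. These also affect only the constant. □

After finitely many steps are discarded, the corollary contains Theorems 3.2 and 3.3 of [21].

**Remark 3.4.** Criterion (III) does not force $\nu_k\to0$. Let $g_k=1$ and $\bar\nu\in(0,1)$. Choose $k_1<k_2<\cdots$ with

$$\sum_{k_i\le k<k_{i+1}}a_k\ge-\log(1-\bar\nu^2).$$

Put $\nu_k=\bar\nu$ at these indices and $\nu_k=0$ elsewhere. Then (III) holds with $\theta=1/2$ and $C=\log q(1,\bar\nu)$.

## 4. Necessity of the accuracy criterion

We shall use errors that depend linearly on the iterate. Let $J$ be a linear resolvent of a maximal monotone operator. This includes every orthogonal projection, which is the resolvent of the normal cone operator of its range. Let $W$ be linear with $\|W\|\le\nu<1$, and define

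$$D(J,W)=(I+JW)^{-1}(I-J).$$

Given $x$, put $d=D(J,W)x$ and $w=Wd$. Then $J(x+w)=x-d$ and $\|w\|\le\nu\|d\|$, so $w$ is an admissible error. Lemma 3.1 with $z=0$ gives

$$\|I-gD(J,W)\|\le q(g,\nu). \tag{4.1}$$

Suppose that step $k$ of (1.6)–(1.7) uses such a pair $(J_k,W_k)$, and put $M_k=I-g_kD(J_k,W_k)$. Then $x_k=\Phi_kx_0+G_ku$, where $\Phi_k$ is linear and

$$G_0=0,\qquad G_{k+1}=a_kI+(1-a_k)M_kG_k. \tag{4.2}$$

Our aim is to make $\|G_k\|$ unbounded. We first do this, over a finite stretch of time, with nested projections in place of resolvents.

**Lemma 4.1.** *Suppose that $a_k\to0$, that $g_k\le1$ for all $k$, and that (III) fails. Let $m\ge1$ and $L>0$. Then there exist*

- *an integer $n>m$,*
- *a Hilbert space $E$ with an orthonormal basis $\chi_1,\dots,\chi_N$,*
- *integers $j_k\in\{0,\dots,N\}$ and operators $\hat W_k$ on $E$ with $\|\hat W_k\|\le\nu_k$, for $m\le k<n$,*

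*with the following property. Let $P^{(j)}$ be the projection onto $\operatorname{span}\{\chi_i:i>j\}$, and put*

$$\hat M_k=I\quad(k<m),\qquad \hat M_k=I-g_kD(P^{(j_k)},\hat W_k)\quad(m\le k<n).$$

*Then the operators $\hat G_k$ obtained from $(\hat M_k)$ by (4.2) satisfy $\|\hat G_n\|>L$.*

*Proof.* Put $h_k=1-g_k\in[0,1)$ and $c=1-\prod_{k<m}(1-a_k)\in(0,1)$. We construct step functions $\xi_k,\zeta_k\in L^2(0,1)$ for $k\ge m$, starting from $\xi_m=1$ and $\zeta_m=c$.

Suppose that $\xi_k\ge0$ and $\|\xi_k\|=1$. Choose $t_k\in[0,1]$ so that $\xi_k'=\xi_k\mathbf 1_{(0,t_k)}$ and $\xi_k''=\xi_k-\xi_k'$ satisfy

$$\|\xi_k'\|^2=\frac{q_k^2(q_k^2-1)}{q_k^4-h_k^2},\qquad\|\xi_k''\|^2=\frac{q_k^2-h_k^2}{q_k^4-h_k^2}. \tag{4.3}$$

This is possible because the two numbers are nonnegative and add up to one. Define

$$\xi_{k+1}=\frac{h_k}{q_k}\xi_k'+q_k\xi_k'',\qquad\zeta_{k+1}=(1-a_k)q_k\zeta_k+a_k\xi_{k+1}. \tag{4.4}$$

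By (4.3), $\|\xi_{k+1}\|=1$. Moreover $0\le\xi_{k+1}\le q_k\xi_k$ pointwise. Induction then gives $\zeta_k\ge c\,\xi_k$ pointwise, and consequently

$$q_k\langle\zeta_k,\xi_{k+1}\rangle\ge c\langle q_k\xi_k,\xi_{k+1}\rangle\ge c.$$

Thus $p_k=\|\zeta_k\|^2$ satisfies $p_k\ge c^2$ and

$$p_{k+1}\ge(1-a_k)^2q_k^2p_k+2ca_k(1-a_k)+a_k^2\ge(1-a_k)^2q_k^2p_k+ca_k.$$

Since (III) fails, Lemma 2.3 shows that $(p_k)$ is unbounded. Fix $n>m$ with $\|\zeta_n\|>L$.

The points $t_m,\dots,t_{n-1}$ divide $(0,1)$ into subintervals. Let $\chi_1,\dots,\chi_N$ be their normalized indicator functions, listed from left to right, and let $E$ be their span. All the functions constructed up to time $n$ lie in $E$. On $E$, multiplication by $\mathbf 1_{(t_k,1)}$ equals $P^{(j_k)}$ for some $j_k$.

For $m\le k<n$ put

$$\hat w_k=g_k^{-1}(q_k^2-1)\xi_k'',\qquad \hat d_k=\xi_k'-\hat w_k.$$

By (4.3) and Lemma 2.1(i), $\|\hat w_k\|=\tau_k\|\xi_k'\|$, where $\tau_k=\nu_k/\sqrt{1-\nu_k^2}$. As $\hat w_k\perp\xi_k'$, this means $\|\hat w_k\|=\nu_k\|\hat d_k\|$. Hence there is an operator $\hat W_k$ of rank at most one with $\|\hat W_k\|\le\nu_k$ and $\hat W_k\hat d_k=\hat w_k$. Then

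$$(I+P^{(j_k)}\hat W_k)\hat d_k=\xi_k'=(I-P^{(j_k)})\xi_k,$$

and therefore

$$\hat M_k\xi_k=\xi_k-g_k\hat d_k=h_k\xi_k'+q_k^2\xi_k''=q_k\xi_{k+1}.$$

The vector $\hat M_k^*\xi_{k+1}$ has inner product $q_k$ with the unit vector $\xi_k$. By (4.1) its norm is at most $q_k$. It follows that $\hat M_k^*\xi_{k+1}=q_k\xi_k$, and (4.2) gives

$$\hat G_{k+1}^*\xi_{k+1}=a_k\xi_{k+1}+(1-a_k)q_k\hat G_k^*\xi_k.$$

Since $\hat G_m=cI$, comparison with (4.4) yields $\hat G_k^*\xi_k=\zeta_k$ for $m\le k\le n$. Hence $\|\hat G_n\|\ge\|\zeta_n\|>L$. □

Next we imitate these projections by resolvents of one fixed operator.

**Theorem 4.2.** *Suppose that $a_k\to0$, that $g_k\le1$ for all $k$, and that (III) fails. Let $A=B$ be any bounded linear monotone operator on $H$ whose range is not closed, and let $(\bar r_k)$ be any positive sequence. Then there are step sizes $r_k\ge\bar r_k$ and linear operators $W_k$ with $\|W_k\|\le\nu_k$ that have the following property. For each $x_0\in H$, the sequence (1.6)–(1.7) with errors $w_k=W_k(x_k-y_k)$ is unbounded for all anchors $u$ outside a meagre subset of $H$.*

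*Proof.* Write $J_r=J_r^A$.

*Step 1: separation of scales.* If $Ax=0$, then $\langle(A+A^*)x,x\rangle=0$. Since $A+A^*$ is positive semidefinite, $A^*x=0$. By symmetry $\ker A=\ker A^*$, so

$$H_0:=(\ker A)^\perp=\overline{\operatorname{ran}A}.$$

The identity $x-J_rx=rJ_rAx$ gives $\|x-J_rx\|\le r\|Ax\|$ and $\|J_rAx\|\le2\|x\|/r$. As $\|J_r\|\le1$, we obtain $J_rf\to0$ as $r\to\infty$, for each $f\in H_0$.

Since $\operatorname{ran}A$ is not closed, there are unit vectors $\psi_l\in H_0$ with $A\psi_l\to0$. Their weak cluster points lie in $H_0\cap\ker A$, so $\psi_l\rightharpoonup0$. Their projections onto any finite-dimensional subspace of $H_0$ thus tend to zero in norm. Subtracting these projections and normalizing, we obtain unit vectors $f\in H_0$, orthogonal to that subspace, with $\|Af\|$ arbitrarily small.

Consequently, given $N$, $R_0>0$ and $\varepsilon>0$, we can choose $f_1,R_1,f_2,R_2,\dots,f_N,R_N$ in this order so that the $f_i\in H_0$ are orthonormal, $R_0<R_1<\dots<R_N$, and

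$$\|J_rf_i-f_i\|\le\varepsilon\quad(0<r\le R_{i-1}),\qquad\|J_rf_i\|\le\varepsilon\quad(r\ge R_i). \tag{4.5}$$

*Step 2: extending the parameters.* Let $m\ge1$, and suppose that $r_k,W_k$ have been chosen for $k<m$. We extend this choice to all $k<n$, for some $n>m$, so that $\|G_n\|>m$.

Apply Lemma 4.1 with $L=m+1$. Take $R_0$ larger than $r_0,\dots,r_{m-1}$ and $\bar r_m,\dots,\bar r_{n-1}$. For $\varepsilon>0$ choose $f_i,R_i$ as in (4.5), and let $U:E\to H$ be the isometry with $U\chi_i=f_i$. Put

$$r_k=R_{j_k},\qquad W_k=U\hat W_kU^*,\qquad m\le k<n.$$

We claim that, in operator norm,

$$M_kU-U\hat M_k=O(\varepsilon)\qquad(0\le k<n), \tag{4.6}$$

with constants independent of $\varepsilon$.

For $k<m$ we have $\hat M_k=I$, and (4.5) gives

$$\|D(J_{r_k},W_k)U\|\le\frac{\|(I-J_{r_k})U\|}{1-\nu_k}\le\frac{\sqrt N\,\varepsilon}{1-\nu_k}.$$

For $m\le k<n$, abbreviate $J=J_{r_k}$, $P=P^{(j_k)}$, $D=D(J,W_k)$ and $\hat D=D(P,\hat W_k)$. By (4.5), $\|JU-UP\|\le\sqrt N\,\varepsilon$. From $W_kU=U\hat W_k$ and $\hat D=I-P(I+\hat W_k\hat D)$ we get

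$$(I+JW_k)(DU-U\hat D)=(UP-JU)(I+\hat W_k\hat D).$$

Since $\|(I+JW_k)^{-1}\|\le1/(1-\nu_k)$ and $\hat W_k,\hat D$ do not depend on $\varepsilon$, (4.6) follows.

By (4.2),

$$G_{k+1}U-U\hat G_{k+1}=(1-a_k)\big[M_k(G_kU-U\hat G_k)+(M_kU-U\hat M_k)\hat G_k\big].$$

As $\|M_k\|\le q_k$, induction gives $G_nU-U\hat G_n=O(\varepsilon)$. For small $\varepsilon$ we conclude that $\|G_n\|\ge\|\hat G_n\|-1>m$.

*Step 3: choice of the anchor.* Start from $r_0=\bar r_0$ and $W_0=0$, and repeat Step 2 indefinitely. This defines all $r_k,W_k$ and gives $\sup_k\|G_k\|=\infty$. By the Banach–Steinhaus theorem, the subspace

$$X=\{u\in H:\sup_k\|G_ku\|<\infty\}$$

is meagre. Fix $x_0$. If two anchors both give bounded sequences $x_k=\Phi_kx_0+G_ku$, their difference lies in $X$. So all such anchors lie in one translate of $X$. □

The two theorems together give the characterization.

**Theorem 4.3.** *Let $\dim H=\infty$. Let $a_k\in(0,1)$ and $g_k\in(0,1]$ satisfy (C1) and (C2), and let $\nu_k\in[0,1)$. The following are equivalent.*

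(a) *Criterion (III) holds.*

(b) *For all maximal monotone $A,B$ with $S\ne\emptyset$, all step sizes satisfying (C3), and all $u,x_0\in H$, every sequence satisfying (1.6)–(1.7) converges strongly to $P_Su$.*

(c) *All the sequences in (b) are bounded.*

*Proof.* Theorem 3.2 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. Take an orthonormal sequence $(\psi_i)_{i\ge1}$ in $H$ and put $Ax=Bx=\sum_i i^{-1}\langle x,\psi_i\rangle\psi_i$. This operator is bounded and monotone, and its range is not closed. Theorem 4.2 with $\bar r_k=1$ shows that (c) fails. □

The operator in this proof is the gradient of a convex quadratic function. So the criterion cannot be weakened by restricting to smooth convex minimization. Theorem 4.2 also shows that it cannot be weakened by requiring the step sizes to grow quickly.

We now show that, for parameters of power type, the same threshold appears with constant step sizes. The use of rotations to produce divergence is due to Solodov and Svaiter [17]. Here we superpose rotations of different speeds.

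**Proposition 4.4.** *Let $g_k=g\in(0,2)$, $r_k=1$ and $0<s\le1$. Suppose that $k^sa_k\to\bar a>0$ and $k^s\nu_k^2\to\bar c>0$, and put $b=g\bar c/(2-g)$.*

(i) *If $b<2\bar a$, then $x_k\to P_Su$ whenever $S\ne\emptyset$.*

(ii) *If $b>2\bar a$, then on some Hilbert space there are a bounded skew-adjoint operator $A=B$, a point $x_0$ and admissible errors for which $u=0$ gives $\|x_k\|\to\infty$.*

*Proof.* By Lemma 2.1(ii), $\log q_k\sim(b/2)k^{-s}$. So (i) follows from Theorem 3.2.

For (ii), let $F(x)=(1+x)^{-b}$ if $s=1$, and $F(x)=\exp(-bx^{1-s}/(1-s))$ if $s<1$. This function is completely monotone, equals one at zero, and vanishes at infinity. By Bernstein's theorem [16], it is the Laplace transform of a probability measure on $(0,\infty)$. After a change of variable, $F(k)=\int t^k\,d\pi(t)$ for a probability measure $\pi$ on $(0,1)$.

Restrict $\pi$ to $[t_0,1)$, where $t_0=1-g(2-g)/2$. The moments of the restriction are $\pi_k=F(k)+O(t_0^k)$. Since $F$ decays subexponentially,

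$$1-\pi_{k+1}/\pi_k\sim bk^{-s}.$$

Define $\omega(t)\in(0,1]$ on $[t_0,1)$ by $g(2-g)\omega^2/(1+\omega^2)=1-t$. Regard $H=L^2([t_0,1),\pi;\mathbb C)$ as a real Hilbert space, and let $A$ be multiplication by $i\omega$. Put $h=1-g$, $J=J_1^A$ and $T=I-g(I-J)$. Then $T$ is multiplication by $(1+ih\omega)/(1+i\omega)$, whose squared modulus is $t$.

Take $x_0=1$. If $x_k$ is a positive multiple of $T^kx_0$, then

$$\|Tx_k\|^2=\frac{\pi_{k+1}}{\pi_k}\|x_k\|^2,\qquad\|(I-J)x_k\|=\phi_k\|x_k\|,\qquad\|Ax_k\|\le2\phi_k\|x_k\|,$$

where

$$\phi_k^2:=\frac{1-\pi_{k+1}/\pi_k}{g(2-g)}\sim\frac{\nu_k^2}{(2-g)^2}.$$

Choose

$$w_k=\varepsilon_k(I+hA)x_k,\qquad\varepsilon_k=\frac{\nu_k\phi_k}{1+2\phi_k+\nu_k}.$$

Then $y_k=Jx_k+\varepsilon_kTx_k$, and the error is admissible because

$$\|w_k\|\le\varepsilon_k(1+2\phi_k)\|x_k\|=\nu_k(\phi_k-\varepsilon_k)\|x_k\|\le\nu_k\|x_k-y_k\|.$$

With $u=0$ we get $x_{k+1}=(1-a_k)(1+g\varepsilon_k)Tx_k$, so the construction continues. Since $g\varepsilon_k\sim bk^{-s}$,

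$$\log\frac{\|x_{k+1}\|}{\|x_k\|}=\big(-\bar a+b-b/2+o(1)\big)k^{-s}.$$

The sum of these terms diverges to $+\infty$. □

Finally, convergence can fail at the threshold itself, even for von Neumann's problem of two subspaces, where the step sizes play no role.

**Example 4.5.** Let $g_k=1$, $a_k=1/(k+2)$ and $\nu_k^2=2/(k+3)$. Thus $\nu_k^2<2a_k$ for every $k$, and $\nu_k^2/a_k\to2$. In $H=L^2((0,1),\,2(1-t)\,dt;\ \mathbb R^2)$, let $A$ and $B$ be the normal cone operators of the closed subspaces

$$K_1=\{f(t)(\sqrt t,\sqrt{1-t})\},\qquad K_2=\{f(t)(1,0)\},$$

where $f$ ranges over the scalar square-integrable functions. Then $S=\{0\}$. Let $P_k$ be the projection used at step $k$. The exact alternating projections $z_0=(1,0)$, $z_{k+1}=P_kz_k$ satisfy $|z_k(t)|^2=t^k$. Hence

$$\|z_k\|^2=\frac{2}{(k+1)(k+2)},\qquad\|z_{k+1}\|^2=(1-\nu_k^2)\|z_k\|^2.$$

Take $u=0$, $x_0=z_0$ and $w_k=\tau_k^2P_kx_k$, where $\tau_k^2=\nu_k^2/(1-\nu_k^2)$. Then $y_k=P_kx_k/(1-\nu_k^2)$, so each $x_k$ is a multiple of $z_k$. It follows that $\|x_k-y_k\|=\tau_k\|x_k\|$ and $\|w_k\|=\nu_k\tau_k\|x_k\|$, so (1.6) holds. However,

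$$\|x_{k+1}\|^2=\frac{(k+1)(k+3)}{(k+2)^2}\|x_k\|^2,\qquad\text{whence}\qquad\|x_k\|^2=\frac{k+2}{2(k+1)}\to\frac12.$$

Thus $(x_k)$ does not converge strongly to $P_Su=0$.
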